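# Verifying round-trip behavior when any one excursion may have to be hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors can be selected to tell some behaviors apart while keeping others indistinguishable. A monitoring task, however, is often fixed before the person being monitored says what must stay private. This paper asks which tasks remain feasible whichever single excursion she later asks to conceal. We consider finite-state tasks on walks that return to their starting point, and assume that every edge of the world lies on an excursion that might be named. For arbitrary sensors, the answer is then governed by one finitely presented group. The exact classifications that survive are those given by its finite quotients. Graded scales, on which neighboring levels may be confused, survive with arbitrarily many levels exactly when the group is infinite. An unbounded signed count survives with bounded error exactly when a finite-index subgroup maps onto the integers, and no unbounded count with nonnegative increments does. With one occupancy detector per room, every finitely presented group arises from a two-story floor plan, so all three existence questions are undecidable. For single-story plans with such detectors, the three questions coincide and are decidable in polynomial time.

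## I. Introduction

A system that monitors someone's activity must gather enough information to do its job, and no more than that person will tolerate. Phatak and Shell [1] capture both demands in one sensor selection problem. *Discrimination* constraints name behaviors that must be told apart, and *conflation* constraints name behaviors that must look alike. In their example, a resident of an assisted-living home objects to a working system because it reveals her midnight trips to the kitchen. A different selection of sensors then accommodates her. This raises a question for whoever designs the task: what can be promised before the objection is known?

As an illustration, take six rooms in a ring around a courtyard, each with an occupancy detector. The resident begins and ends her day in the bedroom. She may name any one door and ask that stepping through it and back look the same as staying put. Honoring the request means switching off the detectors on both sides of that door.

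The designer cannot promise to report whether she entered the kitchen, since she might name a kitchen door. The designer can promise her net number of clockwise laps, because some door will still have working detectors on both sides. The number of different rooms she visited can also be promised, though only to within two. So there are surviving tasks, both exact and approximate, and they appear to depend on the shape of the house.

This paper determines which tasks survive. We work with round trips in the model of [1], allow arbitrary sensors, and assume that every edge lies on some excursion that may be named. Section IV attaches a group $\Gamma$ to the world and its possible requests. Section V proves the following correspondence.

| Surviving task | Exists if and only if |
|---|---|
| Exact classification into $k$ regular classes | $\Gamma$ has a finite quotient of order at least $k$ |
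| Spectra with arbitrarily many levels | $\Gamma$ is infinite |
| Unbounded finite-state tally, with bounded error | A finite-index subgroup of $\Gamma$ maps onto $\mathbb Z$ |

Section VI shows that all three questions are undecidable for two-story houses with a detector in each room, even when a request concerns just one door. One such house admits arbitrarily long spectra but no exact yes-or-no question. There, the multiple itineraries of [1] allow guarantees that no itinerary paired with its complement can give. Section VII gives a polynomial-time algorithm for single-story houses, and Section VIII treats examples.

## II. Related works

Rahmani, Shell, and O'Kane [2] proved that selecting sensors to validate one itinerary is NP-complete. Phatak and Shell [1] added multiple itineraries and conflation, and proved PSPACE-completeness. Conflation is close to opacity in discrete event systems; see [3] for the synthesis of observation masks and [4] for a recent survey. A request disables sensors, so diagnosis under permanent sensor loss [5] is also related. In these works the property to be observed is part of the input. Here we characterize the properties for which selection succeeds under every request, a question that, to our knowledge, has not been posed.

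The closest topological work is by Tovar et al. [6], who recover homotopy classes and winding numbers from beam crossings. For floor plans, we show that requests leave no other exact information about a round trip. Covering spaces also describe which environments a robot cannot distinguish [7], [8], whereas our environment is known and only the walk is uncertain.

Several of our tools are borrowed. Chains of indistinguishable situations underlie common knowledge [9], and fundamental groups were used to prove fault-tolerant distributed tasks undecidable in [10]. Lemma 3 combines a pair construction like that of [2] with the word differences of automatic group theory [11]. Syntactic congruences and idempotents of minimum rank are standard in automata theory. For floor plans, $\Gamma$ turns out to be the deck group of the local cover of Diestel et al. [12]. The planar argument uses known uncrossing ideas [13], [14] and Horton's cycles [15].

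## III. Problem statement and definitions

**Definition 1** (World graph [2]). A *world graph* $\mathcal G$ is a finite directed multigraph $(V,E)$ with an initial vertex $v_0$ and a finite set $S$ of sensors. The sensors have pairwise disjoint sets of events, and each edge $e$ carries a set $\lambda(e)$ of events.

We assume throughout that $\mathcal G$ is strongly connected and has an edge. A *path* is a string of consecutive edges, with repetition allowed, and each vertex has an empty path $\epsilon$. A *walk* is a path starting at $v_0$. A *round trip* is a walk ending at $v_0$, and $T$ denotes the set of round trips.

For a selection $M\subseteq S$, the *signature* $\beta_M(p)$ of a path is obtained by replacing each edge with the set of its events that belong to sensors in $M$, and deleting empty sets. Thus $\beta_M(pq)=\beta_M(p)\beta_M(q)$. A path with empty signature is *silent*.

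**Definition 2** (Constraints [1]). An *itinerary* is a deterministic finite automaton (DFA) over $E$, identified with the set of walks it accepts. A selection $M$ satisfies

- the *discrimination constraint* $[\mathcal I_1,\mathcal I_2]$ if $\beta_M(\mathcal I_1)\cap\beta_M(\mathcal I_2)=\varnothing$;
- the *conflation constraint* $(\mathcal I_a,\mathcal I_b)$ if $\beta_M(\mathcal I_a)\subseteq\beta_M(\mathcal I_b)$.

The resident's objection is a conflation constraint of a simple form.

**Definition 3** (Request). An *excursion* is a nonempty closed path $c$. Fix a round trip $pq$ such that $p$ ends where $c$ starts. The *request* for $c$ is the conflation constraint
$$\big(\{pc^jq: j\ge1\},\ \{pq\}\big).$$
A *request set* $R$ is a finite set of excursions in which every edge of $\mathcal G$ occurs.

**Definition 4** (Survival). A set of discrimination constraints *survives* $R$ if, for each $c\in R$, some selection satisfies all of them together with the request for $c$.

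The selection may depend on the request. We study three kinds of task.

**Definition 5** (Classification and spectrum). Let $\mathcal I_1,\dots,\mathcal I_k$ be nonempty itineraries that partition $T$. In a *$k$-way classification*, every pair must be discriminated. In a *$k$-level spectrum*, $\mathcal I_i$ and $\mathcal I_j$ must be discriminated whenever $|i-j|\ge2$.

**Definition 6** (Tally). A *tally* is a complete DFA over $E$ with rational weights on its transitions. Its value $\varphi(w)$ is the total weight of the run on $w$. It *survives with error $\delta$* if each request is satisfied by a selection under which round trips with equal signatures have values differing by at most $\delta$. It *survives* if this holds for some finite $\delta$, and it is *bounded* if $\varphi$ is bounded on $T$.

Net laps form a tally. So does the number of times a regular activity is completed, that is, the number of nonempty prefixes of the walk in a given itinerary.

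> **Decision Problem: Existence of tasks that survive requests (ETSR)**
>
> *Input:* A world graph $\mathcal G$ and a request set $R$.
>
> *Output:* Whether (i) a two-way classification survives; (ii) spectra with arbitrarily many levels survive; (iii) an unbounded tally survives.

Some restriction on endpoints is needed for (i) to be interesting. Every edge is silenced by some request, so if walks could end anywhere, each would have to lie in the same class as the walk one step shorter. There would then be only one class.

## IV. The confusion group

For $c\in R$, let $M_c$ be the set of sensors having no event on any edge of $c$.

**Definition 7** (Confusable paths). Paths $p,p'$ with the same start and the same end are *confusable*, written $p\sim p'$, if $\beta_{M_c}(p)=\beta_{M_c}(p')$ for some $c\in R$. Let $\rho(p,p')$ be the least number of steps in a chain $p\sim\dots\sim p'$. Write $p\equiv p'$ if such a chain exists. A closed path $z$ is *null* if $z\equiv\epsilon$.

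Since $p\sim p'$ implies $upv\sim up'v$, the equivalence $\equiv$ respects concatenation.

**Lemma 1.** *Discrimination constraints between sets of round trips survive if and only if no constraint $[\mathcal I_1,\mathcal I_2]$ has $w\in\mathcal I_1$ and $w'\in\mathcal I_2$ with $w\sim w'$. A tally survives with error $\delta$ if and only if $|\varphi(w)-\varphi(w')|\le\delta$ for all round trips $w\sim w'$.*

*Proof.* We have $|\beta_M(pc^jq)|=|\beta_M(pq)|+j|\beta_M(c)|$. So $M$ satisfies the request exactly when $c$ is silent, that is, when $M\subseteq M_c$. For such $M$, the signature under $M_c$ determines the signature under $M$. Hence $M_c$ does the job whenever any selection does. ∎

The next lemma expresses a basic feature of requests: switching a sensor off hides all of its events at once, however long the walk.

**Lemma 2.** *(a) Every path $p$ has a return path $\bar p$ such that $p\bar p$ and $\bar pp$ are null.*

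*(b) For every finite set $Z$ of null paths there is a constant $B$ with the following property. If $w'$ is obtained from $w$ by deleting any number of non-overlapping subpaths belonging to $Z$, then $\rho(w,w')\le B$.*

*Proof.* (a) For an edge $e$, choose $c\in R$ containing it, and choose $\bar e$ so that $e\bar e$ is a cyclic shift of $c$. Both $e\bar e$ and $\bar ee$ are silent under $M_c$. For $p=e_1\cdots e_n$, put $\bar p=\bar e_n\cdots\bar e_1$ and cancel from the middle.

(b) For $z\in Z$, take a shortest chain $z=z_0\sim\dots\sim z_m=\epsilon$. Replace all the copies of $z$ that are to be deleted by $z_1$, then all of these by $z_2$, and so on. The request witnessing $z_i\sim z_{i+1}$ also witnesses the simultaneous replacement. Treating the members of $Z$ in turn gives $B=\sum_{z\in Z}\rho(z,\epsilon)$. ∎

**Definition 8** (Confusion group). The *confusion group* is $\Gamma=T/{\equiv}$, with product $[w][w']=[ww']$ and inverse $[w]^{-1}=[\bar w]$.

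For each vertex $v$, fix a walk $t_v$ ending at $v$, with $t_{v_0}=\epsilon$. For an edge $e$ from $u$ to $v$, put $g_e=t_ue\bar t_v$. Let $\gamma:E^*\to\Gamma$ be the monoid homomorphism with $\gamma(e)=[g_e]$. Cancelling null paths gives
$$\gamma(p)=[t_u\,p\,\bar t_v]\quad\text{for every path $p$ from $u$ to $v$.}$$
In particular, $\gamma(w)=[w]$ for round trips, and $\gamma$ sends each $t_v$ and each null path to $1$. The elements $\gamma(e)$ generate $\Gamma$. Let $\|g\|$ denote word length in these generators and their inverses, and put $K=2|V|^2$.

**Lemma 3.** *(a) If $w\sim w'$ are round trips, then for each prefix $p$ of $w$ there is a prefix $p'$ of $w'$ with $\|\gamma(p')^{-1}\gamma(p)\|\le K$.*

*(b) The group $\Gamma$ is finitely presented.*

*Proof.* For $c\in R$, form a *pair graph* on $V\times V$. An arc either moves one coordinate along an edge silent under $M_c$, or moves both along edges with the same nonempty signature. Two round trips have equal signatures under $M_c$ exactly when they are the coordinates of a closed path at $o=(v_0,v_0)$.

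For each node $x$ on such a closed path, fix a shortest path $(a_x,a'_x)$ from $o$ to $x$ and a shortest path $(s_x,s'_x)$ from $x$ to $o$. Each has fewer than $|V|^2$ arcs.

(a) The closed path for $(w,w')$ has an initial segment $(p,p')$, ending at some node $x$. Then $ps_x\sim p's'_x$, so $\gamma(p')^{-1}\gamma(p)=\gamma(s'_x)\gamma(s_x)^{-1}$.

(b) Let $\Gamma'$ be the group with generators $E$ and the following finitely many relations: $t_v=1$ for $v\in V$; $c=1$ for $c\in R$; and $w=w'$ for confusable round trips of length at most $K$. These relations hold under $\gamma$, which therefore induces a surjection $\Gamma'\to\Gamma$.

Fix a pair graph and work in $\Gamma'$. The relation $a_xs_x=a'_xs'_x$ lets us put
$$d_x=(a'_x)^{-1}a_x=s'_xs_x^{-1}.$$
For an arc $(b,b')$ from $x$ to $y$, the relation $a_xbs_y=a'_xb's'_y$ gives $d_xb=b'd_y$. Since $d_o=1$, applying these identities along a closed path shows that $w=w'$ in $\Gamma'$ for confusable round trips of any length.

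Hence $[w]\mapsto w$ defines a homomorphism $\Gamma\to\Gamma'$. In $\Gamma'$ we have $\bar e=e^{-1}$, so $\bar t_v=1$ and $g_e=e$. This homomorphism thus sends $\gamma(e)$ back to $e$, and the surjection is an isomorphism. ∎

## V. Tasks that survive

Fix a world graph and a request set as in Section III.

### A. Classifications

**Theorem 1.** *A finite partition of $T$ into nonempty sets is a surviving classification if and only if there is a homomorphism $\theta$ from $\Gamma$ onto a finite group such that $\theta([w])$ determines the part containing $w$. In particular, a $k$-way classification survives if and only if $\Gamma$ has a finite quotient of order at least $k$.*

*Proof.* Given $\theta$, a DFA can track the current vertex and the value of $\theta\circ\gamma$, so the parts are regular. Confusable round trips lie in the same part, and Lemma 1 applies.

Conversely, take a surviving classification. For $x,y\in T$, write $x\approx y$ if $uxv$ and $uyv$ lie in the same class for all $u,v\in T$. This is a congruence on $T$. It has finite index, because round trips inducing the same state transformations in all the DFAs are related. By Lemma 1, $x\equiv y$ implies $x\approx y$. Therefore $T/{\approx}$ is a finite homomorphic image of $\Gamma$. Taking $u=v=\epsilon$ shows that it determines the class. ∎

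### B. Spectra

By Lemma 1, a spectrum survives exactly when the levels of confusable round trips differ by at most one. So spectra depend on the distances $\rho$, and not only on the equivalence $\equiv$.

**Theorem 2.** *If $\Gamma$ is finite, the number of levels in a surviving spectrum is bounded. If $\Gamma$ is infinite, a $k$-level spectrum survives for every $k$.*

*Proof.* Suppose $\Gamma$ is finite. For each $(v,g)\in V\times\Gamma$, choose a walk that ends at $v$ and has $\gamma$-value $g$. A round trip representing $g$, followed by $t_v$, will do. Choose $\epsilon$ for $(v_0,1)$.

Given a round trip $w=e_1\cdots e_n$, let $a_i$ be the chosen walk with the same endpoint and $\gamma$-value as $e_1\cdots e_i$. Consider
$$w^*=(a_0e_1\bar a_1)(a_1e_2\bar a_2)\cdots(a_{n-1}e_n\bar a_n)\,a_n .$$
Deleting the null paths $\bar a_ia_i$ leaves $w$. Each bracketed factor is a round trip with $\gamma$-value $1$, hence is null, and deleting these leaves $a_n$.

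All the deleted paths come from one finite set that does not depend on $w$. Lemma 2(b) gives a constant $B$ with $\rho(w,a_n)\le 2B$. There are $|\Gamma|$ possibilities for $a_n$, so a surviving spectrum has at most $|\Gamma|(4B+1)$ levels.

Now suppose $\Gamma$ is infinite. Define the *height* of a round trip by
$$h(w)=\Big\lfloor \tfrac1K\max\{\|\gamma(p)\|: p\text{ a prefix of }w\}\Big\rfloor .$$
By Lemma 3(a), the heights of confusable round trips differ by at most one. Each set $\{w\in T:h(w)<j\}$ is regular, since a DFA can track $\gamma$ within a finite ball and reject once it leaves that ball.

Finally, every height occurs. The round trip $w\bar w$ is null and has height at least $\lfloor\|[w]\|/K\rfloor$, which can be arbitrarily large. A chain from $\epsilon$ to $w\bar w$ passes through all smaller heights. Assigning level $\min(k,1+h(w))$ to $w$ gives the required spectrum. ∎

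When $\Gamma$ is infinite, these two theorems settle every pattern of discrimination constraints.

**Corollary 1.** *Suppose $\Gamma$ is infinite, and let $\mathcal D$ be a nonempty finite simple graph whose complement has $k$ components. The following are equivalent.*

1. *The vertices of $\mathcal D$ can be assigned nonempty itineraries partitioning $T$ so that its edges survive as discrimination constraints.*
2. *$\Gamma$ has a finite quotient of order at least $k$.*

*Proof.* Given (1), merge the itineraries within each component of the complement. This gives a surviving $k$-way classification, so (2) holds.

Given (2), take a surviving classification $T_1,\dots,T_k$. Pick $w_j\in T_j$ and put $b=\max_jh(w_j)$. In the $j$th component of the complement, choose a sequence $u_0,\dots,u_m$ that includes every vertex and has consecutive terms adjacent. Assign $w\in T_j$ to $u_i$, where $i$ is the point of $\{0,\dots,m\}$ nearest to $h(w)-b$.

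The resulting sets are regular. Confusable round trips go to vertices that are equal or adjacent in the complement. Every index is used, since a chain from $w_j$ to $w\bar ww_j$ stays in $T_j$ and can be made to reach any height. ∎

### C. Tallies

A tolerance for error does not produce any essentially new tallies.

**Theorem 3.** *(a) Every surviving tally differs by a bounded amount on $T$ from a tally that survives with error zero.*

*(b) An unbounded tally survives if and only if a finite-index subgroup of $\Gamma$ maps onto $\mathbb Z$.*

*(c) Every surviving tally with nonnegative weights is bounded.*

*Proof.* Write $q\cdot x$ for the state reached from $q$ on $x$, and $\varphi_q(x)$ for the weight of that run.

(a) Let $\varphi$ survive, with state set $Q$ and initial state $q_0$.

*Step 1: make every edge permute the states.* Choose $y\in T$ minimizing $|Q\cdot y|$. Let $z$ be a positive power of $y\bar y$ that acts idempotently on $Q$, and put $P=Q\cdot z$. Then $z$ is null and $|P|$ is also minimum. For $x\in T$, the set $P\cdot xz=Q\cdot zxz$ lies in $P$ and has at least $|P|$ elements. Thus $xz$ permutes $P$.

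Define a tally $\psi$ with state set $P$ and initial state $q_1=q_0\cdot z$. An edge $e$ takes $q$ to $q\cdot g_ez$, with weight $\varphi_q(g_ez)$. For a round trip $w=e_1\cdots e_n$,
$$\varphi(z)+\psi(w)=\varphi(z\,g_{e_1}z\,g_{e_2}z\cdots g_{e_n}z).$$
The round trip on the right is $w$ with the null path $\bar t_vzt_v$ inserted at each visit to each vertex $v$. By Lemma 2(b), its distance from $w$ is bounded independently of $w$. Lemma 1 then shows that $\varphi-\psi$ is bounded on $T$. Hence $\psi$ survives, say with error $\delta'$.

*Step 2: average.* From now on, transitions are those of $\psi$. Call two states *close* if $\psi_q-\psi_{q'}$ is bounded on $T$, and call the classes of this equivalence *blocks*. The identity
$$\psi_{q\cdot x}(u)=\psi_q(xu)-\psi_q(x)$$
shows that each $x\in T$ preserves closeness. Some power of $x$ acts as the identity, so $x$ maps blocks onto blocks.

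Let $A$ be the block of $q_1$, and put
$$\Psi(w)=\frac1{|A|}\sum_{q\in A}\psi_q(w).$$
This is a tally whose states are the subsets of $P$ of size $|A|$. The difference $\Psi-\psi$ is bounded on $T$, so $\Psi$ survives.

*Step 3: the error vanishes.* Let $w\sim w'$ be round trips. For all $u\in T$ we have $wu\sim w'u$, and therefore
$$|\psi_{q_1\cdot w}(u)-\psi_{q_1\cdot w'}(u)|\le2\delta'.$$
It follows that $A\cdot w=A\cdot w'$. Choose a power $u$ of $w$ with $A\cdot wu=A$. Then also $A\cdot w'u=A$, and for every $j$,
$$\Psi((wu)^j)-\Psi((w'u)^j)=j\,\big(\Psi(w)-\Psi(w')\big).$$
The left side is bounded, because $(wu)^j\sim(w'u)^j$. Hence $\Psi(w)=\Psi(w')$.

(b) Suppose $\varphi$ is unbounded. By Step 3, both $A\cdot w$ and $\Psi(w)$ depend only on $[w]$. So $\Gamma$ acts transitively on the finite set $\{A\cdot w:w\in T\}$. The stabilizer $\Lambda$ of $A$ has finite index, and $\Psi$ induces a homomorphism from $\Lambda$ to $\mathbb Q$. The weights have a common denominator, so its image is either zero or isomorphic to $\mathbb Z$.

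If the image were zero, each $w\in T$ would satisfy $\Psi(wu)=0$ for some $u$ in a fixed finite set of round trips leading back to $A$. Then $\Psi$, and hence $\varphi$, would be bounded. So $\Lambda$ maps onto $\mathbb Z$.

Conversely, let $\Lambda$ have finite index and let $\chi:\Lambda\to\mathbb Z$ be onto. Take representatives of the right cosets of $\Lambda$ as states, with $1$ representing $\Lambda$ and serving as the initial state. An edge $e$ takes $\tau$ to the representative $\tau'$ of $\Lambda\tau\gamma(e)$, with weight $\chi(\tau\gamma(e)\tau'^{-1})$. The value of a round trip $w$ telescopes to $\chi([w]\tau^{-1})$, where $\tau$ represents $\Lambda[w]$. This is unbounded and depends only on $[w]$.

(c) We have $0\le\varphi(w)\le\varphi(w\bar w)$. The last term is bounded by (a), since $\Psi(w\bar w)=\Psi(\epsilon)=0$. ∎

By part (c), if a regular activity can occur arbitrarily often in a round trip, then some request prevents its number of occurrences from being estimated within any fixed error. This holds whatever sensors are available.

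## VI. Complexity of ETSR

### A. Background and preliminaries

We use two known results from group theory.

**Lemma 4** (Bridson–Wilton [16]). *No algorithm decides, from a finite presentation, whether a group has a nontrivial finite quotient.*

**Lemma 5** (Adian–Rabin; see [17]). *No algorithm decides, from a finite presentation, whether a group is finite.*

### B. Floor plans

Hardness will need only two-way doors and one detector per room.

**Definition 9** (Floor plan). A *floor plan* is a connected simple graph $H$ with at least two *rooms* (vertices), one of which is $v_0$. Its edges are *doors*. Its world graph has both directions of every door, one sensor per room, and events $\{u^-,v^+\}$ on the step from $u$ to $v$.

The plan is *single-story* if $H$ is planar. It is *two-story* if its rooms split into two sets that each induce a planar graph. Doors between the two sets represent stairs and are unrestricted.

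For $f\ge2$, let $R_f$ contain, for each connected set $F$ of between $2$ and $f$ rooms, one excursion $c$ visiting exactly $F$. Then $M_c=V\setminus F$. The case $f=2$ is the one in the introduction. Write $\Gamma_f(H)$ for the confusion group.

Call a cycle *short* if its length is at most $f+1$. Let $X_f(H)$ be the complex obtained from $H$ by filling every short cycle with a disc.

**Lemma 6.** *Two round trips are equivalent under $\equiv$ if and only if they are homotopic in $X_f(H)$ with endpoints fixed. Thus $\Gamma_f(H)\cong\pi_1(X_f(H),v_0)$.*

*Proof.* Homotopy is generated by inserting and deleting backtracks $u,v,u$ and traversals of short cycles. A backtrack is silent for $F=\{u,v\}$, so it is null. For a short cycle $u,x_1,\dots,x_k,u$, take $F=\{x_1,\dots,x_k\}$. The cycle and the backtrack $u,x_1,u$ both have signature $\{u^-\}\{u^+\}$, so the cycle is null too.

Conversely, suppose $w$ and $w'$ have equal signatures under $V\setminus F$. The signature records every step outside $F$, the room from which each entry into $F$ is made, and the room reached by each exit. So $w$ and $w'$ differ only during corresponding stays in $F$.

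Fix $x\in F$. Insert into every stay a detour within $F$ to $x$ and back along the same route, which preserves homotopy classes. The two round trips now split into corresponding pieces with equal endpoints. Each pair of pieces is identical, or lies in the subgraph induced by $F$ and at most one further room. Every cycle of such a subgraph is short, so the pieces are homotopic. ∎

### C. Hardness of ETSR

**Lemma 7.** *Given $f\ge2$ and a finite presentation of a group $\Pi$, one can construct a two-story plan $H$ with $\Gamma_f(H)\cong\Pi$.*

*Proof.* We may assume that there is a generator and that all relators are nonempty. Put $L=f+2$.

1. The ground floor $W$ has one cycle of length $L$ for each generator. These cycles share only $v_0$.
2. Each relator traces a closed path $x_0,x_1,\dots,x_N=x_0$ in $W$. For this relator, add upstairs a hub room and rooms $y_{i,j}$, where $i\in\mathbb Z/N$ and $1\le j\le L$. Write $y_{i,0}=x_i$.
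3. For $j\ge1$, join $y_{i,j}$ to $y_{i+1,j}$, $y_{i,j-1}$, and $y_{i+1,j-1}$. Join the hub to every $y_{i,L}$.

The upper floor is a disjoint union of triangulated discs, so both floors are planar. Fill the triangles
$$\{y_{i,j},y_{i,j-1},y_{i+1,j-1}\},\quad\{y_{i,j},y_{i+1,j},y_{i+1,j-1}\},\quad\{\text{hub},y_{i,L},y_{i+1,L}\}.$$
The resulting complex $X'$ is $W$ with one disc attached along each relator, so $\pi_1(X')\cong\Pi$. It is a subcomplex of $X_f(H)$ with the same underlying graph. By Lemma 6, it remains to show that every short cycle is already contractible in $X'$.

A hub is at distance $L+1$ from $W$. A short cycle through a hub therefore stays in one upstairs disc and is contractible.

Any other short cycle lies in the subcomplex obtained by removing the hubs and their incident cells. That subcomplex is $W$ with annuli attached, each along one boundary circle, so the inclusion of $W$ is a homotopy equivalence. The retraction $y_{i,j}\mapsto x_i$ sends each door to a door or a room. The cycle is thus freely homotopic to a closed path in $W$ of length less than $L$, and every such path is contractible. ∎

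With Lemma 3(b), this shows that the confusion groups are exactly the finitely presented groups.

**Theorem 4.** *For every fixed $f\ge2$, each of the three ETSR questions is undecidable for two-story plans with request set $R_f$.*

*Proof.* For (i), combine Theorem 1 with Lemmas 4 and 7. For (ii), combine Theorem 2 with Lemmas 5 and 7.

For (iii), apply Lemma 7 to the free product $\Pi*\Pi$. If $\Pi$ has a nontrivial finite quotient $\Delta$, then $\Pi*\Pi$ maps onto $\Delta*\Delta$. The kernel of $\Delta*\Delta\to\Delta\times\Delta$ is a nontrivial free group of finite index. Its preimage in $\Pi*\Pi$ has finite index and maps onto $\mathbb Z$.

If $\Pi$ has no nontrivial finite quotient, neither does $\Pi*\Pi$. That group then has no proper finite-index subgroup and does not map onto $\mathbb Z$. Theorem 3(b) and Lemma 4 complete the proof. ∎

**Corollary 2.** *Among two-story plans in which a two-way classification survives $R_2$, no computable function of the number of rooms bounds the size of the smallest DFAs for one.*

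*Proof.* Whether given DFAs partition $T$ into nonempty sets is decidable. By Lemma 1, their survival amounts to finitely many disjointness tests on regular languages. A computable bound would therefore decide question (i) by enumeration. ∎

## VII. Algorithm description

### A. Single-story plans

**Lemma 8.** *If $H$ is planar, then $\Gamma_f(H)$ is free.*

*Proof.* Give the $i$th door weight $1+2^{-i}$, for $i\ge1$. Distinct sets of doors have distinct weights, and a lighter set never has more doors. Call a cycle *taut* if it contains the lightest path between any two of its rooms.

If a cycle is not taut, some lightest path joins two of its rooms and is otherwise disjoint from it. That path splits the cycle into two lighter cycles. By induction on weight, filling only the short taut cycles gives the same fundamental group as filling all short cycles.

Draw $H$ on the sphere. The intersection of two distinct taut cycles contains the lightest path between any two of its rooms, so it is empty, a single room, or a path. Hence each cycle lies on one closed side of the other.

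We claim that filling any such non-crossing family of cycles in a connected graph on the sphere gives a free fundamental group. The proof is by induction on the number of edges. If every member bounds a face, the complex is a subcomplex of the sphere. It is then the whole sphere or collapses onto a graph.

Otherwise, some member $C$ has edges strictly on both sides. Split the graph and the family along $C$, keeping $C$ in both parts. Each part is connected and has fewer edges, and the two filled complexes meet in the disc on $C$. By van Kampen's theorem, the group is a free product of two free groups. ∎

The following procedure finds the rank. It regards a closed path as the vector over $\mathbb F_2$ recording which doors it uses an odd number of times.

> **Algorithm 1: Rank of the confusion group**
>
> *Input:* A planar plan $H$ with $n$ rooms and $m$ doors, and an integer $f\ge2$.
>
> 1. For each room $x$, compute a breadth-first tree rooted at $x$.
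> 2. For each $x$ and each door $uv$ with $\operatorname{dist}(x,u)+\operatorname{dist}(x,v)\le f$, record the closed path formed by $uv$ and the two tree paths to $x$.
> 3. Compute the dimension $s$ of the span of the recorded vectors.
> 4. Return $r=m-n+1-s$.

**Theorem 5.** *For single-story plans with request set $R_f$, ETSR is decidable in polynomial time from $H$ and $f$. All three answers are "no" if $r=0$, and all are "yes" otherwise.*

*Proof.* Each recorded path has length at most $f+1$, so its vector is a sum of short cycles. Conversely, take a short cycle through $x$. Each of its doors passes the test in step 2, and the corresponding vectors sum to the cycle because the tree paths cancel.

Thus $r=\dim H_1(X_f(H);\mathbb F_2)$. By Lemmas 6 and 8, $\Gamma_f(H)$ is free of rank $r$. It is trivial if $r=0$ and maps onto $\mathbb Z$ otherwise. Apply Theorems 1–3. ∎

When $r>0$, Gaussian elimination also finds a set of doors that every short cycle uses an even number of times, and some cycle uses an odd number of times. The parity of the number of passages through these doors is a surviving classification.

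### B. Repairing a selection

Survival places no limit on the number of sensors. For classifications in any floor plan, however, a request can be met by a local change.

**Lemma 9.** *Suppose a classification survives $R_f$ and is satisfied by $M$. For a request on the rooms $F$, let $F^+$ be the set of rooms within distance two of $F$. Then $M'=(M\cup F^+)\setminus F$ satisfies both the classification and the request.*

*Proof.* The request holds because $M'$ avoids $F$. The unsensed rooms are $F$ and a set $U$ at distance at least three from $F$. Each maximal unsensed stay lies in $F$ or in $U$. The signature determines which, through a neighboring sensed room, or through $v_0$ if the stay is the whole walk.

Let round trips $w,w'$ have equal signatures under $M'$. Form $w''$ from $w$ by substituting the corresponding stays of $w'$ in $F$. Then $w$ and $w''$ agree under $V\setminus F$, while $w''$ and $w'$ agree under $M'\cup F\supseteq M$. All three lie in the same class. ∎

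## VIII. Case studies

### A. Houses that separate the three tasks

The three ETSR questions have the same answer on one story. On two stories, Lemma 7 with $f=2$ separates them.

- The presentation $\langle a\mid a^2\rangle$ gives a 37-room plan. A two-way classification survives, but spectra have boundedly many levels.
- Higman's group is infinite and has no nontrivial finite quotient [18]. Its four generators and four relators of length five give a 337-room plan. Spectra of every length survive, but no two-way classification does.
- The finitely presented group $\mathrm{SL}_3(\mathbb Z)$ has arbitrarily large finite quotients. By property (T), none of its finite-index subgroups maps onto $\mathbb Z$ [19]. In the resulting plan, classifications and spectra of every size survive, but no unbounded tally does.

### B. Grids with row and column sensors

The experiments of [1] use grids with one occupancy sensor per row and one per column. Let $H$ be any connected spanning subgraph of such a grid, with two-way doors. Allow one back-and-forth request for each door.

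A request for a door between columns $j$ and $j+1$ switches off exactly those two column sensors. The row remains known, so the signature identifies every step outside this strip and every step into or out of it. Round trips confused by the request therefore differ only in subpaths within the strip that have equal endpoints. Conversely, every cycle in the strip is a rectangle of width one, and its two routes between opposite corners are confusable. The same holds for rows, and all backtracks are null.

Hence $\Gamma$ is the fundamental group of $H$ after filling each face that is a rectangle of width or height one. It is free, with one generator for each remaining bounded face. On a complete grid it is trivial, so no two-way classification of round trips survives, even though the full set of sensors determines the entire walk.

## IX. Conclusion and future works

When any edge may lie on an excursion that has to be hidden, the classifications, spectra, and tallies of round trips that can be promised in advance are governed by the confusion group. With one detector per room, their existence is decidable in polynomial time on one story and undecidable on two.

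Two cases remain open. If some edges lie on no requestable excursion, the quotient $T/{\equiv}$ need not be a group, and the characterizations here do not apply. We also do not know whether ETSR is decidable for floor plans of fixed positive genus.

## References

[1] R. Phatak and D. A. Shell. Sensor selection for fine-grained behavior verification that respects privacy (extended version). arXiv:2307.13203, 2023.

[2] H. Rahmani, D. A. Shell, and J. M. O'Kane. Sensor selection for detecting deviations from a planned itinerary. *IROS*, 6511–6518, 2021.

[3] F. Cassez, J. Dubreil, and H. Marchand. Synthesis of opaque systems with static and dynamic masks. *Formal Methods in System Design* 40, 2012.

[4] X. Yin. Opacity in discrete event systems: A perspective and overview. arXiv:2602.22713, 2026.

[5] L. K. Carvalho, M. V. Moreira, J. C. Basilio, and S. Lafortune. Robust diagnosis of discrete-event systems against permanent loss of observations. *Automatica* 49, 2013.

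[6] B. Tovar, F. Cohen, L. Bobadilla, J. Czarnowski, and S. M. LaValle. Combinatorial filters: Sensor beams, obstacles, and possible paths. *ACM Transactions on Sensor Networks* 10, 2014.

[7] V. K. Weinstein and S. M. LaValle. Equivalent environments and covering spaces for robots. arXiv:2402.18323.

[8] A. Köse, V. Weinstein, and S. M. LaValle. What a fool believes: Characterizing plausible environments from weak sensing histories. arXiv:2612.42372.

[9] R. J. Aumann. Agreeing to disagree. *Annals of Statistics* 4, 1976.

[10] E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. *SIAM Journal on Computing* 28, 1999.

[11] D. B. A. Epstein et al. *Word Processing in Groups*. Jones and Bartlett, 1992.

[12] R. Diestel, R. W. Jacobs, P. Knappe, and J. Kurkofka. Canonical graph decompositions via coverings. arXiv:2207.04855.

[13] D. Hartvigsen and R. Mardon. The all-pairs min cut problem and the minimum cycle basis problem on planar graphs. *SIAM Journal on Discrete Mathematics* 7, 1994.

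[14] M. Hamann. Planar transitive graphs. arXiv:1511.08777.

[15] J. D. Horton. A polynomial-time algorithm to find the shortest cycle basis of a graph. *SIAM Journal on Computing* 16, 1987.

[16] M. R. Bridson and H. Wilton. The triviality problem for profinite completions. *Inventiones Mathematicae* 202, 2015.

[17] M. O. Rabin. Recursive unsolvability of group theoretic problems. *Annals of Mathematics* 67, 1958.

[18] G. Higman. A finitely generated infinite simple group. *Journal of the London Mathematical Society* 26, 1951.

[19] B. Bekka, P. de la Harpe, and A. Valette. *Kazhdan's Property (T)*. Cambridge University Press, 2008.
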